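# Optimal Complexity of Structured Nonconvex Min-Max Games under Gaussian and Additive Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theory for nonconvex games treats subgaussian and heavy-tailed noise separately. How much the tails really matter has been unclear, because the standard lower-bound technique needs noise that is both heavy-tailed and tailored to the query. We prove that, in unrestricted dimension, fresh isotropic Gaussian noise is already as hard as arbitrary finite-variance noise. For small $\varepsilon$, every randomized algorithm needs $\Omega(\kappa^2\ell\Delta\sigma^2\varepsilon^{-4})$ gradient queries in nonconvex-PL (NC-PL) games with $\kappa$ above an absolute constant, and $\Omega(\ell^3D^2\Delta\sigma^2\varepsilon^{-6})$ queries in nonconvex-concave (NC-C) games. Both bounds are attained at constant confidence. We then consider noise with a finite $p$-th moment, $1<p\le2$, whose unknown law does not depend on the query. At constant confidence, the optimal complexity is the Gaussian complexity plus a single additive term, which we determine. As $\varepsilon\to0$, this term is of lower order exactly when $p>4/3$ in NC-PL games and $p>3/2$ in NC-C games.

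**Keywords:** min-max games, oracle complexity, Gaussian noise, heavy-tailed noise

## 1. Introduction

Ha (2026a) proved high-probability guarantees for stochastic gradient descent-ascent (SGDA) and its clipped variant in NC-PL and NC-C games. In that work, the subgaussian rates coincide with the heavy-tailed rates at $p=2$, and the rates deteriorate as soon as $p<2$. This raises two questions. Can some algorithm exploit light tails to converge faster? Is it the tails themselves that make $p<2$ expensive?

The usual lower-bound technique answers neither question. It hides a gradient component of size $\varepsilon$ by revealing it only with a small probability $\pi$, magnified to size $\varepsilon/\pi$ (Arjevani et al., 2023). A variance bound permits $\pi\approx\varepsilon^2/\sigma^2$. A subgaussian bound forces $\pi\gtrsim\varepsilon/\sigma$ up to a logarithm, which loses a polynomial factor. The hidden component also changes with the query, so the technique does not apply to a fixed noise law.

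**Contributions.** Our results concern dimension-free complexity with fresh noise at every query. They assume that $\varepsilon$ is small and that $\kappa$ exceeds an absolute constant. Write $q=p/(p-1)$.

- We prove that the optimal complexities at constant confidence are $\Theta(\kappa^2\ell\Delta\sigma^2\varepsilon^{-4})$ in NC-PL games and $\Theta(\ell^3D^2\Delta\sigma^2\varepsilon^{-6})$ in NC-C games. They are the same for known isotropic Gaussian noise, subgaussian noise and finite-variance noise. The lower bounds hold for all randomized algorithms and any positive success probability.
- The same construction gives Gaussian lower bounds for smooth nonconvex minimization, PL minimization and nonconvex-strongly-concave games.
- For query-independent noise with a $p$-th moment, we show that the optimal complexity at constant confidence increases by the additive term $(\kappa\sigma/\varepsilon)^q$ in NC-PL games and $(\ell D\sigma/\varepsilon^2)^q$ in NC-C games.

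The main obstacle is that isotropic noise cannot follow the algorithm. If each stage of a hard instance had its own coordinates, the noise budget would be divided among the stages. We instead make all stages share one high-dimensional block. At most one stage uses this block at a time, and the next stage stays invisible until a problem posed in the block is solved. A rescaling switches these problems on and off without losing smoothness or the PL inequality. Applying the construction twice gives the factor $\kappa^2$. Tables 1 and 2 compare the results with earlier work, and the appendices contain all proofs.

## 2. Related Work

**Upper bounds for structured games** for SGDA were proved by Lin et al. (2020) and Yang et al. (2022), and with high probability by Ha (2026a). Smoothed SGDA (J. Zhang et al., 2020a) attains $\kappa^2\varepsilon^{-4}$ in NC-PL games (Yang et al., 2022; Laguel et al., 2024). Proximal methods attain $\varepsilon^{-6}$ in NC-C games (Rafique et al., 2022; X. Zhang et al., 2022). These finite-variance rates are not ours. We reprove them with the known potential and proximal arguments because we need versions that tolerate bias.

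**Lower bounds** for nonconvex problems rest on the chains of Carmon et al. (2020) and Arjevani et al. (2023), from which we take the idea of revealing hidden directions one at a time. Inserting dual problems between primal stages goes back to Li et al. (2021) and S. Zhang et al. (2021). Recent stochastic bounds cover strongly concave duals (S. Zhang et al., 2026; Zhou, 2026) and concave duals (Wu et al., 2026), and are stated for bounded-variance oracles. For those two classes our contribution is the noise model, not the exponent.

For PL problems, Yue et al. (2023) and Pan and Li (2026) prove deterministic bounds linear in $\kappa$. Ha (2026b) shows that $\kappa^4\varepsilon^{-4}$ is tight for SGDA with a fixed step size ratio and non-increasing steps. We know of no published $\kappa^2\varepsilon^{-4}$ lower bound for general algorithms under any noise model.

Gaussian lower bounds are classical in convex optimization (Raginsky and Rakhlin, 2011) and are known for SGD itself in the nonconvex case (Drori and Shamir, 2020). We also recall, without having been able to check it, a 2026 preprint on nonconvex minimization with almost surely bounded noise. We claim no priority for that case.

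**Heavy-tailed noise** that may depend on the query costs $\varepsilon^{-2-q}$ already in minimization (J. Zhang et al., 2020b); see Zhu et al. (2026) for games. Puchkin et al. (2024) use medians of a few samples to obtain faster rates under structured noise. Armacki et al. (2025) symmetrize noise using a reference point. Our calibration step is a variant of these two ideas, with the selection rule of Nemirovski and Yudin (1983).

## 3. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. In particular, they never depend on a dimension. The constants $c_p,C_p$ depend only on $p$.

### 3.1. Structured Nonconvex Games

Let $g(x)=\max_{y\in\mathcal Y}f(x,y)$ and $g_*=\inf g$.

**Assumption 3.1 (Smoothness and initial gap)** *The gradient of $f:\mathbb R^{d_x}\times\mathcal Y\to\mathbb R$ is $\ell$-Lipschitz, $0\in\mathcal Y$, and $(g(0)-g_*)+(g(0)-f(0,0))\le\Delta$.*

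**Assumption 3.2 (NC-PL)** *We have $\mathcal Y=\mathbb R^{d_y}$, the maximum is attained, and $\|\nabla_yf\|^2\ge2\mu(g-f)$ everywhere. We write $\kappa=\ell/\mu\geq 1$.*

**Assumption 3.3 (NC-C)** *The set $\mathcal Y$ is closed and convex with diameter at most $D$, and each $f(x,\cdot)$ is concave.*

Assumption 3.1 is always in force. The function $g$ is $\ell$-weakly convex. Its Moreau envelope $\Phi(z)=\min_x\{g(x)+\ell\|x-z\|^2\}$ is therefore $2\ell$-smooth, with $\nabla\Phi(z)=2\ell(z-x^*)$ for the minimizer $x^*$. As in Ha (2026a), $x$ is *$\varepsilon$-stationary* if $\|\nabla g(x)\|\le\varepsilon$ in NC-PL games, and if $\|\nabla\Phi(x)\|\le\varepsilon$ in NC-C games.

### 3.2. Algorithms

An algorithm chooses each query $(x_t,y_t)$ as a measurable function of a random seed and all earlier answers. It receives $\nabla f(x_t,y_t)+(\xi_t^x,\xi_t^y)$. It knows the dimensions, $\mathcal Y$ and all class parameters. It cannot evaluate one noise sample at two points.

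The algorithm *succeeds* if some $x_t$ is $\varepsilon$-stationary. For a class of games and a noise model, $\mathfrak N_\delta$ is the least number of queries that suffices, in every dimension, to succeed with probability at least $1-\delta$ on every instance. Throughout, $0<\delta\le1/4$ and $\Gamma_\delta=\log(1/\delta)$.

### 3.3. Noise Models

**Assumption 3.4 (Gaussian noise)** *All noise vectors are independent, with $\xi_t^x\sim N(0,\sigma^2I/d_x)$ and $\xi_t^y\sim N(0,\sigma^2I/d_y)$, where $\sigma>0$.*

**Assumption 3.5 (Finite-variance noise)** *Given the past, each player's noise has mean zero and second moment at most $\sigma^2$.*

**Assumption 3.6 (Additive heavy-tailed noise)** *The pairs $(\xi_t^x,\xi_t^y)$ are i.i.d. from an unknown centered law that does not depend on the queries. For some $p\in(1,2]$, both $\mathbb E\|\xi_t^x\|^p$ and $\mathbb E\|\xi_t^y\|^p$ are at most $\sigma^p$.*

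The norm-subgaussian model of Ha (2026a) contains Gaussian noise of level $\sigma/2$ and is contained in Assumption 3.5. Bounds common to Assumptions 3.4 and 3.5 therefore apply to it. Assumption 3.6 is more restrictive than that paper's heavy-tailed model, in which the law may depend on the past.

## 4. Nonconvex–PL Games

*Table 1: Dependence on $\kappa$ and $\varepsilon$ in NC-PL games, at constant confidence.*

| Citation | Scope | Noise | Complexity |
|---|---|---|---|
| Ha (2026a) | SGDA | subgaussian | $O(\kappa^4\varepsilon^{-4})$ |
| Laguel et al. (2024) | smoothed SGDA | subgaussian | $O(\kappa^2\varepsilon^{-4})$ |
| Ha (2026a) | clipped SGDA | general $p$-th moment | $O((\kappa/\varepsilon)^{2+q})$ |
| Pan and Li (2026) | deterministic methods | none | $\Omega(\kappa\varepsilon^{-2})$ |
| Theorems 4.5, 4.10 | all methods | Gaussian or finite variance | $\Theta(\kappa^2\varepsilon^{-4})$ |
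| Theorem 4.10 | all methods | additive $p$-th moment | $\Theta(\kappa^2\varepsilon^{-4}+(\kappa/\varepsilon)^q)$ |

### 4.1. Gaussian NC-PL Games

A *secret* is a unit vector attached to a fixed block of coordinates. Several secrets may share a block. A point *avoids* the secret $v$ if its block $z$ satisfies $\langle v,z\rangle\le\|z\|/2$. This condition is invariant under positive scaling, and it implies
$$\|z-v\|^2\ge 3/4.\tag{1}$$

**Definition 4.1 (Sequential family)** *A family of functions $f_\omega$, indexed by tuples $\omega$ of secrets, is sequential of length $S$ if the secrets are divided into levels $0,\dots,2S$ as follows.*

- *Each odd level is a single secret of dimension $d$, called slow.*
- *Each even level is a finite, possibly empty, set of secrets of dimension $m$.*
- *Let $1\le i\le2S$, and let $\omega,\omega'$ agree on levels $\le i$. If a point avoids levels $\ge i$ of both tuples, then $f_\omega$ and $f_{\omega'}$ have the same value and gradient there.*

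*A point is unfinished if it avoids levels $2S-1$ and $2S$.*

Gaussian noise delays the discovery of every slow secret.

**Lemma 4.1 (Information bound)** *Consider sequential families defined for all $m\le d$. Suppose that replacing one slow secret changes $\nabla_yf$ by at most $\gamma$ and $\nabla_xf$ by at most $\gamma_x$, everywhere. Suppose that $S,\gamma,\gamma_x$ and the number of secrets are independent of $m,d$, and that $d_x$ and $d_y-d$ are independent of $d$. The variable $x$ may be absent.*

*Draw the secrets independently and uniformly. For every $\rho>0$ there are $m,d$ such that, under Assumption 3.4, the first*
$$N=S\big(1+\lfloor\sigma^2/(64\gamma^2)\rfloor\big)$$
*queries of any algorithm are all unfinished with probability at least $1-\rho$.*

We now build such families. Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For a unit vector $v$, put
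$$\varphi_v(z)=(R+\langle v,z\rangle)\chi(\|z\|/R),\qquad E_v(z)=\tfrac12\|z\|^2-\varphi_v(z)+R+\tfrac12 .$$
We have $0\le\varphi_v\le2R$ and $\|\nabla^2\varphi_v\|\le C/R$. Fix an absolute $R\ge4$ for which $\frac12I\preceq\nabla^2E_v\preceq\frac32I$. Then $E_v$ has its minimum $0$ at $v$.

For $K\geq1$, take blocks $z_0,\dots,z_{2K}\in\mathbb R^m$ with secrets $v_0,\dots,v_{2K}$, and let $r_k=\|z_k-v_k\|$. Define links $\lambda_k$ and the chain $G$ by
$$\lambda_0=\varphi_{v_0}(z_0),\qquad\lambda_k=\chi(8r_{k-1})\varphi_{v_k}(z_k),\qquad G(z)=\sum_{k=0}^{2K}\Big(\tfrac12\|z_k\|^2-\lambda_k+R+\tfrac12\Big).$$

**Lemma 4.2 (A globally PL chain)** *The value, gradient and Hessian of $G-\frac12\|z\|^2$ are bounded by $CK$, $C\sqrt K$ and $C$, respectively. Moreover,*
$$\tfrac14\|z-v\|^2\le G(z)\le CK\|\nabla G(z)\|^2,\qquad G(v)=0,$$
*and $\|\nabla G(z)\|\ge1/32$ unless every $r_k\le1/16$.*

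Next we guard each of the links $\lambda_1,\dots,\lambda_K$ with an auxiliary problem. Call a function *tame* if its value, its gradient and the Lipschitz constant of its gradient are bounded by an absolute constant. Let $M$ be a large absolute constant, fixed in Appendix B.3, and let $\beta(t)=1-\chi(t/M)$.

**Definition 4.2 (Lock)** *A lock of length $S$ is a sequential family $L=L_\omega$ of length $S$ such that:*

- *(L1) $L-\frac12\|\cdot\|^2$ is tame, and is constant outside a ball of radius $C$ about the origin;*
- *(L2) $\min L=0$ and $L\le CS\|\nabla L\|^2$;*
- *(L3) $L>M$ at unfinished points;*
- *(L4) replacing one slow secret changes $L$ and $\nabla L$ by at most $C/\sqrt S$.*

Take copies $L_1,\dots,L_K$ of a lock. They have separate secrets but act on the **same** variable $w$. Define
$$\alpha_k(z)=\chi(4r_{k-1})\,\chi\Big(\sum_{j\ge k}\chi(2r_j)^2\Big),\qquad1\le k\le K.$$
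If $\alpha_k>0$, then $\chi(2r_{k-1})=1$, so all earlier $\alpha_j$ vanish. Hence at most one $\alpha_k$ is positive. Where $\alpha_k>0$, set
$$W^\pm(z,w)=\alpha_k^2\Big[L_k(w/\alpha_k)\pm\lambda_k\,\beta\big(L_k(w/\alpha_k)\big)\Big].$$
Elsewhere set $W^\pm=\frac12\|w\|^2$. Finally, let $F^\pm=G\pm W^\pm$. While lock $k$ is unsolved and the later secrets are avoided, the term containing $\beta$ cancels the link $\lambda_k$ exactly.

**Lemma 4.3 (Composition)** *The families $F^\pm$ are sequential of length $KS$, and:*

*(a) $W^\pm-\frac12\|w\|^2$ is tame;*

*(b) for every $z$, $\min_wW^\pm=0$ and $W^\pm\le CS\|\nabla_wW^\pm\|^2$;*

*(c) replacing one slow secret changes $F^\pm$ and $\nabla F^\pm$ by at most $C$, and $\nabla_wF^\pm$ by at most $C/\sqrt S$;*

*(d) at unfinished points, $G\ge3K/16$ and $\|\nabla G\|\ge1/32$.*

Thus $F^-$ is a game with outer objective $G$. The function $F^+$ can itself be turned into a lock.

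**Lemma 4.4 (Locks of every length)**

*(a) The basic lock $L_u(w)=8M\,E_u(w/\sqrt{8M})$, with a single slow secret $u$, is a lock of length $1$. With this lock, $W^\pm(z,\cdot)$ is $\frac18$-strongly convex and its minimizer has norm at most $\sqrt{8M}$. Furthermore,*
$$\|\nabla G\|\le C\|\nabla F^+\|,\qquad F^+\le CK\|\nabla F^+\|^2 .$$

*(b) For every $K\ge1$ there is a lock of length $K$ in dimension $(2K+1)m+d$.*

Our hard game has about $\ell\Delta/\varepsilon^2$ locks. Each holds about $\kappa$ slow secrets, and each of these affects the dual gradient by only $O(\varepsilon/\sqrt\kappa)$.

**Theorem 4.5 (Gaussian lower bound in NC-PL games)** *Let $\kappa\ge C$, $\varepsilon^2\le c\ell\Delta$ and $\rho\in(0,1)$. There are dimensions and a distribution over NC-PL games such that, under Assumption 3.4, every algorithm making at most*
$$c\left(\frac{\kappa\ell\Delta}{\varepsilon^2}+\frac{\kappa^2\ell\Delta\sigma^2}{\varepsilon^4}\right)$$
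*queries succeeds with probability at most $\rho$.*

**Corollary 4.6 (Other Gaussian lower bounds)** *The following numbers of queries are necessary in the same sense. In (a) and (b), the noise is isotropic Gaussian with total variance $\sigma^2$.*

*(a) $c\ell\Delta\sigma^2\varepsilon^{-4}$ to reach $\|\nabla h\|\le\varepsilon$, for $\ell$-smooth $h$ with $h(0)-\inf h\le\Delta$, when $\varepsilon^2\le c\ell\Delta$.*

*(b) $c\kappa\sigma^2/(\mu\varepsilon)$ to reach $h-\min h\le\varepsilon$, for $\ell$-smooth $\mu$-PL $h$ with initial gap at most $C\varepsilon$, when $\kappa\ge C$.*

*(c) $c\kappa\ell\Delta\sigma^2\varepsilon^{-4}$ to reach $\|\nabla g\|\le\varepsilon$ in games with a $\mu$-strongly concave dual, when $\kappa\ge C$ and $\varepsilon^2\le c\ell\Delta$.*

### 4.2. Heavy-Tailed NC-PL Games

Say that gradient estimates *have bias $b$* if their errors $e$ satisfy, given the past,
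$$\|\mathbb Ee\|\le b,\qquad\mathbb E\|e\|^2\le V:=C\sigma^2,\tag{2}$$
where $C\geq 1$.

**Lemma 4.7 (Smoothed SGDA with bias)** *In an NC-PL game, let $\varepsilon\le\min\{\sigma,\sqrt{\ell\Delta}/\kappa\}$. Then $C\kappa^2\ell\Delta\sigma^2\varepsilon^{-4}$ estimates with bias $\varepsilon/\kappa$ suffice to compute $x$ with $\mathbb E\|\nabla g(x)\|^2\le C\varepsilon^2$.*

A robust estimator removes the heavy tails but introduces a bias. Under Assumption 3.6 this bias is one fixed vector, so it has to be learned only once.

**Lemma 4.8 (Calibration)** *Suppose Assumption 3.6 holds, and let $0<b\le\sigma$. There is a procedure using $C_p(\sigma/b)^q$ queries after which, with probability at least $3/4$, every later gradient can be estimated with bias $b$ from five queries.*

This one-time cost cannot be avoided.

**Lemma 4.9 (Cost of an unknown linear term)** *Let $0<b\le\sigma/4$. Suppose that, in all large dimensions $d_x=d_y=d$, a class contains the games $f_u=f_0-b\langle u,y\rangle$ for all unit vectors $u$. Suppose no $x$ that avoids $u$ is $\varepsilon$-stationary for $f_u$. Then $\mathfrak N_\delta\ge\frac14(\sigma/2b)^q\Gamma_\delta$ under Assumption 3.6.*

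**Theorem 4.10 (Complexity of NC-PL games)** *Let $\kappa\ge C$ and $\varepsilon\le c\min\{\sigma,\sqrt{\ell\Delta}/\kappa\}$. Put*
$$N_{\rm G}=\frac{\kappa^2\ell\Delta\sigma^2}{\varepsilon^4},\qquad N_{\rm tail}=\Big(\frac{\kappa\sigma}{\varepsilon}\Big)^q.$$
*Under Assumption 3.4 or Assumption 3.5,*
$$cN_{\rm G}\le\mathfrak N_\delta\le CN_{\rm G}\Gamma_\delta.\tag{3}$$
*Under Assumption 3.6,*
$$c_p(N_{\rm G}+N_{\rm tail}\Gamma_\delta)\le\mathfrak N_\delta\le C_p(N_{\rm G}+N_{\rm tail})\Gamma_\delta.\tag{4}$$

The exponent of $1/\varepsilon$ in (4) is $\max\{4,q\}$. For $p<2$, the familiar exponent $2+q$ therefore requires a noise law that changes from query to query.

## 5. Nonconvex–Concave Games

*Table 2: Dependence on $\varepsilon$ in NC-C games, at constant confidence.*

| Citation | Scope | Noise | Complexity |
|---|---|---|---|
| Ha (2026a) | SGDA | subgaussian | $O(\varepsilon^{-8})$ |
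| X. Zhang et al. (2022) | SAPD+ | finite variance | $O(\varepsilon^{-6})$ |
| Ha (2026a); Zhu et al. (2026) | clipped; plain SGDA | general $p$-th moment | $O(\varepsilon^{-4-2q})$ |
| Theorems 5.1, 5.3 | all methods | Gaussian or finite variance | $\Theta(\varepsilon^{-6})$ |
| Theorem 5.3 | all methods | additive $p$-th moment | $\Theta(\varepsilon^{-6}+\varepsilon^{-2q})$ |

### 5.1. Gaussian NC-C Games

We use basic locks and stretch the dual variable to fill $\mathcal Y$. A slow secret then affects the dual gradient by only $O(\varepsilon^2/(\ell D))$.

**Theorem 5.1 (Gaussian lower bound in NC-C games)** *Let $\varepsilon\le c\min\{\ell D,\sqrt{\ell\Delta}\}$ and $\rho\in(0,1)$. There are dimensions and a distribution over NC-C games such that, under Assumption 3.4, every algorithm making at most $c\ell^3D^2\Delta\sigma^2\varepsilon^{-6}$ queries succeeds with probability at most $\rho$. These games are $C\sqrt{\ell\Delta}$-Lipschitz in $x$, and $\nabla_yf$ vanishes at their dual maximizers.*

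The last sentence shows that the hard games also meet the additional conditions in Assumption 3.3 of Ha (2026a).

### 5.2. Heavy-Tailed NC-C Games

**Lemma 5.2 (Proximal extragradient with bias)** *In an NC-C game, let $\varepsilon\le\min\{\sigma,\ell D,\sqrt{\ell\Delta}\}$. Then $C\ell^3D^2\Delta\sigma^2\varepsilon^{-6}$ estimates with bias $\varepsilon^2/(\ell D)$ suffice to compute $x$ with $\mathbb E\|\nabla\Phi(x)\|^2\le C\varepsilon^2$.*

**Theorem 5.3 (Complexity of NC-C games)** *Let $\varepsilon\le c\min\{\sigma,\ell D,\sqrt{\ell\Delta}\}$. For NC-C games, (3) holds under Assumption 3.4 or 3.5, and (4) holds under Assumption 3.6, with*
$$N_{\rm G}=\frac{\ell^3D^2\Delta\sigma^2}{\varepsilon^6},\qquad N_{\rm tail}=\Big(\frac{\ell D\sigma}{\varepsilon^2}\Big)^q.$$

## 6. Conclusion

In the regimes above, light tails do not reduce the dimension-free complexity of NC-PL or NC-C games at constant confidence. Heavy tails with a fixed law add only the cost of one mean estimation.

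Three limits remain. The lower bounds need high dimension. The optimal rates are attained here by smoothed and proximal methods, not by plain SGDA. Finally, (3) and (4) leave a factor of at most $\log(1/\delta)$ undetermined in the Gaussian term.

## Appendix A. Preliminary Lemmas

We use three known facts.

**(F1)** A fixed point fails to avoid a uniform secret of dimension $k$ with probability at most $e^{-k/8}$ (Ball, 1997, Lemma 2.2).

**(F2)** A nonnegative $C$-smooth function $h$ on a Euclidean space satisfies $\|\nabla h\|^2\le2Ch$.

**(F3)** In NC-PL games, $g$ is $2\kappa\ell$-smooth and $\|\nabla g-\nabla_xf\|^2\le2\kappa\ell(g-f)$ (Ha, 2026a, Lemmas A.2 and A.3). Consequently $\|\nabla g-\nabla_xf\|\le\kappa\|\nabla_yf\|$.

**Lemma A.1 (Rescaling to zero)** *Let $B$ be tame and constant outside a ball of radius $C$ about the origin. Then $\alpha^2B(w/\alpha)$, extended by zero at $\alpha=0$, is tame on $[0,1]\times\mathbb R^n$. Its gradient vanishes at $\alpha=0$.*

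**Proof** For $\alpha>0$, the gradient in $(\alpha,w)$ is $\alpha H(w/\alpha)$, where
$$H(w)=\big(2B(w)-\langle\nabla B(w),w\rangle,\ \nabla B(w)\big).$$
The map $H$ is bounded, Lipschitz and constant outside the ball. Hence $\alpha H(w/\alpha)$ is Lipschitz in $w$ with constant $\operatorname{Lip}H$, and in $\alpha$ with constant $\sup\|H\|+C\operatorname{Lip}H$. As $\alpha\to0$, the function is uniformly $O(\alpha^2)$ and its gradient is uniformly $O(\alpha)$. The bounds therefore extend to $\alpha=0$. ∎

## Appendix B. Proofs for Nonconvex–PL Games

### B.1. Lemma 4.1

**Proof** Let $n=\lfloor\sigma^2/(64\gamma^2)\rfloor$, and let $J$ be the number of secrets.

**Step 1: Truncated oracles.** Given a query, keep levels $\le i$ of $\omega$. Replace every higher secret by the unit vector opposite to the corresponding block of the query, or by a fixed unit vector if that block is zero. Let $O_i$ return the gradient of the resulting function at the query. Then:

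- $O_i$ depends only on levels $\le i$.
- For $i\ge1$, $O_i$ equals the true gradient at every query that avoids levels $\ge i$.
- For odd $i$, $O_i$ and $O_{i-1}$ differ by the replacement of one slow secret.

**Step 2: Coupling.** Set $\tau_0=1$. For $i\ge1$, let $\tau_i$ be the index of the first query that fails to avoid some secret of level $\ge i$. These times are nondecreasing. For odd $i$ and $t\le N$, consider
$$\mathcal E_{i,t}=\{\tau_{i-1}=t,\ \tau_i\le t'\},\qquad t'=\min\{N,t+n\}.$$
Let run I use the true seed and noise, with $O_{i-1}$ before time $t$ and $O_i$ from time $t$ on. On $\mathcal E_{i,t}$, induction shows that run I and the true run make the same queries through time $\tau_i$. So run I fails to avoid a secret of level $\ge i$ by time $t'$.

Run I is independent of levels above $i$. By (F1), those levels account for probability at most $NJe^{-m/8}$.

**Step 3: The slow secret.** Let run II use $O_{i-1}$ throughout. It is independent of level $i$, so it fails to avoid that level by time $t'$ with probability at most $Ne^{-d/8}$.

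Compare the two joint laws of the secrets, the seed and the first $t'-1$ answers. Their conditional Gaussian means differ in at most $n$ answers. Each difference has squared Mahalanobis norm at most
$$\Lambda=(\gamma^2d_y+\gamma_x^2d_x)/\sigma^2.$$
A Gaussian shift of this size has a likelihood ratio with second moment at most $e^\Lambda$. By successive conditioning, the full likelihood ratio has second moment at most $e^{n\Lambda}$ under run II.

For large $d$ we have $d_y\le2d$ and $n\gamma_x^2d_x/\sigma^2\le d/32$, so $n\Lambda\le d/16$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E_{i,t})\le NJe^{-m/8}+\sqrt N\,e^{-d/32}.$$

**Step 4: Union bound.** Choose $m$, and then $d$, so that the at most $SN$ events $\mathcal E_{i,t}$ have total probability at most $\rho$. Suppose that none occurs and that $\tau_{2S-1}\le N$. Then $\tau_i\ge\tau_{i-1}+n+1$ for every odd $i$. This gives $\tau_{2S-1}\ge1+S(n+1)>N$, a contradiction. ∎

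### B.2. Lemma 4.2

**Proof** Each link is tame and involves at most two adjacent blocks, which gives the first three bounds. Since $\lambda_k\le\varphi_{v_k}(z_k)$,
$$G\ge\sum_kE_{v_k}(z_k)\ge\tfrac14\|z-v\|^2,$$
with $G(v)=0$. Smoothness then gives $G\le C\|z-v\|^2$.

Suppose $k=0$ or $r_{k-1}\le1/16$. Then
$$\langle\nabla_{z_k}G,z_k-v_k\rangle=\langle\nabla E_{v_k}(z_k),z_k-v_k\rangle-8r_k\chi'(8r_k)\varphi_{v_{k+1}}(z_{k+1})\ge\tfrac12r_k^2,$$
where the second term is absent for $k=2K$. Thus $\|\nabla_{z_k}G\|\ge r_k/2$.

If every $r_k\le1/16$, this yields $\|z-v\|\le2\|\nabla G\|$. Otherwise, the first $k$ with $r_k>1/16$ gives $\|\nabla G\|\ge1/32$. In that case
$$\|z-v\|\le\|\nabla G\|+C\sqrt K\le C\sqrt K\|\nabla G\|.$$
In both cases $G\le CK\|\nabla G\|^2$. ∎

### B.3. Lemma 4.3

For $0\le\lambda\le2R$, write $\psi(t)=t\pm\lambda\beta(t)$. We have $|\psi'-1|\le C/M$ and $|\psi''|\le C/M^2$, with $C$ depending only on $R$ and $\chi$. Fix $M$ so that
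$$\tfrac12\le\psi'\le\tfrac32,\qquad|\psi''|\le1/(24M).\tag{5}$$
Also $\psi(0)=0$, and $\psi'=1$ on $[M,\infty)$.

**Proof of (a).** Let $\Sigma=\sum_{j\ge k}\chi(2r_j)^2$. Its Hessian is block diagonal and bounded, and $\|\nabla\Sigma\|^2\le C\Sigma$. The derivatives of $\chi$ vanish for $\Sigma\ge1$, so $\alpha_k$ is tame, uniformly in $K$.

Put $B_k=L_k-\frac12\|\cdot\|^2$. By (L1), both $B_k$ and $\beta\circ L_k$ satisfy the hypothesis of Lemma A.1. We have
$$W^\pm-\tfrac12\|w\|^2=\sum_k\Big[\alpha_k^2B_k(w/\alpha_k)\pm\lambda_k\alpha_k^2(\beta\circ L_k)(w/\alpha_k)\Big].\tag{6}$$
Each summand is tame, and its value and gradient vanish where $\alpha_k=0$. At any two points, at most two summands contribute. The sum is therefore tame.

**Proof of (b).** The claim is immediate if every $\alpha_k$ vanishes. Otherwise, with $L_k$ evaluated at $w/\alpha_k$,
$$W^\pm=\alpha_k^2\psi(L_k),\qquad\nabla_wW^\pm=\alpha_k\psi'(L_k)\nabla L_k.\tag{7}$$
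The claim follows from (L2) and (5).

**Proof of (c).** The first bound follows from (a), since $G$ contains no slow secret. For the second, let $L,\tilde L$ be the affected lock before and after the replacement. By (7), the change is at most
$$\tfrac32\|\nabla L-\nabla\tilde L\|+|\psi'(L)-\psi'(\tilde L)|\,\|\nabla\tilde L\|.$$
The second term vanishes unless $\min\{L,\tilde L\}\le M$. In that case (L1) bounds the argument, and hence $\|\nabla\tilde L\|$, by $C$. Now apply (L4).

**The levels, and proof of (d).** Place level $i$ of lock $k$ at level $2S(k-1)+i$. Place $v_k$ at level $2S\min\{k,K\}$. An unfinished point avoids $v_K,\dots,v_{2K}$, so (d) follows from (1) and Lemma 4.2.

**Proof of sequentiality.** Let $2S(k-1)<i\le2Sk$, and take a point that avoids levels $\ge i$. It avoids all $v_j$ with $j\ge k$. By (1), every cutoff involving such an $r_j$ vanishes near the point. Near the point we therefore have
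$$\lambda_j=\alpha_j=0\quad(j>k),\qquad\alpha_k=\chi(4r_{k-1}),$$
and $F^\pm$ involves only $v_0,\dots,v_k$ and locks $1,\dots,k$. This settles the case $i=2Sk$.

Now let $i<2Sk$. Only $\lambda_k$ and the $k$-th summand of (6) can involve levels above $i$.

- If $\alpha_k=0$ at the point, then $r_{k-1}>1/8$. So $\lambda_k$ vanishes nearby, and the summand has zero value and gradient.
- If $\alpha_k>0$, then $w/\alpha_k$ is unfinished for lock $k$. By (L3), $\beta=1$ nearby. The link then enters $F^\pm$ only through $(\alpha_k^2-1)\lambda_k$. This vanishes identically nearby, because $\lambda_k\ne0$ forces $r_{k-1}<1/8$ and hence $\alpha_k=1$. The remaining term is $\pm\alpha_k^2L_k(w/\alpha_k)$. Its value and gradient agree for the two tuples because $L_k$ is sequential. ∎

### B.4. Lemma 4.4

**Proof of (a).** Let $A=\sqrt{8M}$. Levels $0$ and $2$ are empty, so sequentiality is automatic. Properties (L1), (L2) and (L4) follow from the definition and strong convexity of $E_u$. At an unfinished point, (1) gives $L_u\ge8M\cdot\frac3{16}>M$, which is (L3).

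Where $\alpha_k>0$,
$$\nabla_w^2W^\pm=\psi'\nabla^2L_k+\psi''\nabla L_k\nabla L_k^\top.$$
If $\psi''\ne0$, then (F2) gives $\|\nabla L_k\|^2\le3L_k\le3M$. By (5), the Hessian is at least $(\frac14-\frac18)I$. The minimizer is $\alpha_kAu_k$. If no $\alpha_k$ is positive, the Hessian is $I$ and the minimizer is $0$.

The function $W^+$ is nonnegative and jointly $C$-smooth. By (F2) and Lemma 4.3(b),
$$\|\nabla_zW^+\|^2\le CW^+\le C\|\nabla_wF^+\|^2.$$
Hence $\|\nabla G\|\le\|\nabla_zF^+\|+\|\nabla_zW^+\|\le C\|\nabla F^+\|$. Lemma 4.2 now gives $F^+=G+W^+\le CK\|\nabla F^+\|^2$.

**Proof of (b).** Build $F^+$ from $K$ basic locks, and set
$$\tilde L(y)=\frac{A^2}{K}F^+\big(\sqrt K\,y/A\big)=\tfrac12\|y\|^2+\tilde B(y).$$
This family is sequential of length $K$. Lemmas 4.2 and 4.3(a) show that $\tilde B$ is tame. Since $\min F^+=0$, part (a) gives (L2). Since $F^+\ge G$, Lemma 4.3(d) gives (L3). Lemma 4.3(c) gives (L4).

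It remains to make the perturbation constant far from the origin. Put
$$L(y)=\tfrac12\|y\|^2+\chi(\|y\|/R')\tilde B(y).$$
For a large absolute $R'$, every $y$ with $\|y\|\ge R'/2$ satisfies
$$M<L(y)\le\|y\|^2,\qquad\|\nabla L(y)\|\ge\|y\|/2,\qquad\tilde L(y)>0.$$
Inside that radius $L=\tilde L$. So (L1)–(L3) hold. Multiplication by a fixed tame cutoff preserves (L4) and sequentiality. ∎

### B.5. Theorem 4.5

**Proof** We give a general scaling that is reused below.

**Step 1: A Lipschitz outer chain.** Build $G$ and $F^-$ from $T$ locks of length $S$. Subtract $\frac12\sum_k(\|z_k\|-R)_+^2$ from both, and call the results $\bar G$ and $\bar F$.

The subtracted function is $1$-smooth and contains no secret. Sequentiality and Lemma 4.3(c) are therefore unaffected, and $\max_w\bar F=\bar G$. Checking each summand gives $\bar G\ge0$. Together with Lemma 4.3(a), it also gives $\|\nabla_z\bar F\|\le C\sqrt T$.

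If some $\|z_k\|\ge R$, then $\|\nabla_{z_k}\bar G\|=R$. Otherwise $\nabla\bar G=\nabla G$. So $\|\nabla\bar G\|\ge1/32$ at unfinished points.

**Step 2: Scaling.** Let $C_0$ bound the smoothness constants of $\bar F$ and $\bar G$. For $a=64C_0\varepsilon/\ell$ and any $a'\ge a$, put
$$f(x,y)=\frac{\ell a^2}{C_0}\,\bar F(x/a,\,y/a').\tag{8}$$
This game has the following properties.

- Both $f$ and $g$ are $\ell$-smooth.
- We have $g\ge0$ and $g(0)=f(0,0)\le CT\varepsilon^2/\ell$.
- At unfinished points, $\|\nabla g\|\ge2\varepsilon$.
- The dual PL constant is at least $c\ell(a/a')^2/S$.
- Lemma 4.1 applies with length $TS$, $\gamma=C\varepsilon(a/a')/\sqrt S$ and $\gamma_x=C\varepsilon$.

Take $T=\lfloor c\ell\Delta/\varepsilon^2\rfloor\ge1$, so that Assumption 3.1 holds. By Lemma 4.1, with probability at least $1-\rho$, the first
$$c\,\frac{\ell\Delta}{\varepsilon^2}\,S\left(1+\frac{S\sigma^2}{\varepsilon^2}\Big(\frac{a'}a\Big)^2\right)\tag{9}$$
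queries all have $\|\nabla g\|\ge2\varepsilon$.

**Step 3: Parameters.** Choose $a'=a$ and $S=\lfloor c\kappa\rfloor\ge1$, using the locks of Lemma 4.4(b). The PL constant is at least $\mu$, and (9) is the claimed bound. ∎

### B.6. Corollary 4.6

**Proof** For (a) and (b), build $F^+$ from $K$ basic locks. Let $h=(\ell a^2/C_0)F^+(\cdot/a)$, where $C_0$ bounds the smoothness constant of $F^+$. Then $h$ is $\ell$-smooth and $(c\ell/K)$-PL, with $\min h=0$ and $h(0)\le C\ell a^2K$. At unfinished points,
$$\|\nabla h\|\ge c\ell a,\qquad h\ge c\ell a^2K.$$
Apply Lemma 4.1 with $x$ absent and $\gamma=C\ell a$. It gives $cK\sigma^2/(\ell a)^2$ queries.

For (a), take $a=C\varepsilon/\ell$ and $K=\lfloor c\ell\Delta/\varepsilon^2\rfloor$. For (b), take $K=\lfloor c\kappa\rfloor$ and $a^2=C\varepsilon/(\ell K)$.

For (c), use basic locks in (8) with $(a'/a)^2=\kappa/(8C_0)\ge1$. By Lemma 4.4(a), the dual is $\mu$-strongly concave. Now apply (9). ∎

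### B.7. Lemma 4.7

**Proof** **Step 1: The potential.** Let $\hat f(x,y,z)=f(x,y)+\ell\|x-z\|^2$, which is $\ell$-strongly convex in $x$. Denote its minimizer in $x$ by $\hat x(y,z)$ and its minimum by $\Psi(y,z)$. Strong convexity makes $\hat x$ $C$-Lipschitz. Hence $\Psi$ is $C\ell$-smooth, with $\nabla_y\Psi=\nabla_yf(\hat x,y)$ and $\nabla_z\Psi=2\ell(z-\hat x)$. Put
$$X=\nabla_x\hat f,\qquad Y=\nabla_y\Psi,\qquad Y'=\nabla_yf(x,y)-Y,\qquad Z=2\ell(z-x).$$
Strong convexity gives $\ell\|x-\hat x\|\le\|X\|$ and $\hat f-\Psi\le\|X\|^2/(2\ell)$. In particular $\|Y'\|\le\|X\|$. For the proximal point $x^*$ of $z$,
$$\tfrac\ell2\|x^*-\hat x\|^2\le\hat f(x^*,y,z)-\Psi\le\Phi-\Psi\le g(\hat x)-f(\hat x,y)\le\frac{\|Y\|^2}{2\mu}.\tag{10}$$
It follows that
$$\|\nabla\Phi(z)-Z\|=2\ell\|x-x^*\|\le2\|X\|+2\sqrt\kappa\|Y\|.\tag{11}$$
For $s\in\{0,1\}$, define
$$P_s=(\hat f-\Psi)+(\Phi-\Psi)+s(\Phi-g_*),\qquad Q_s=\|X\|^2+\|Y\|^2+s\|Z\|^2/\kappa.$$
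The potential $P_s$ is nonnegative and $C\ell$-smooth, and $P_0\le\kappa Q_0/(2\ell)$.

**Step 2: Descent.** Consider the simultaneous update
$$x^+=x-2\eta(X+e^x),\qquad y^+=y+\eta(\nabla_yf+e^y),\qquad z^+=z-\frac{s\eta}{16\kappa}Z.$$
We have $\nabla_xP_s=X$, $\nabla_yP_s=Y'-Y$ and $\nabla_zP_1=Z+4\ell(\hat x-x^*)$. By (10), the first-order change of $P_s$ without errors is at most
$$-\eta\|X\|^2-\eta\|Y\|^2-\frac{s\eta}{16\kappa}\big(\|Z\|^2-4\sqrt\kappa\|Y\|\|Z\|\big)\le-\frac\eta{32}Q_s.$$
In conditional expectation, the errors add at most $C\eta b\sqrt{Q_s}$. The second-order term is at most $C\ell\eta^2(Q_s+V)$. For $\eta\le c/\ell$, we obtain
$$\mathbb EP_s^+\le P_s-c\eta Q_s+C\eta b^2+C\ell\eta^2V.$$
Suppose that $b\le\theta\le\sigma$ and that initially $\mathbb EP_s\le\bar P$. Run $\lceil\ell\bar PV/\theta^4\rceil$ steps with $\eta=c\theta^2/(\ell V)$. Telescoping shows that a uniformly random iterate satisfies $\mathbb EQ_s\le C\theta^2$.

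**Step 3: Three phases.** Start at $x=y=z=0$. There, (F2) and (F3) give
$$P_0\le\|\nabla_xf(0,0)\|^2/\ell+\Delta\le C\kappa\Delta.$$
Run the following phases, each starting from the random iterate returned by the previous one.

| $s$ | $\theta$ | $\bar P$ | Steps, up to a constant and rounding | Outcome |
|---|---|---|---|---|
| $0$ | $\varepsilon$ | $C\kappa\Delta$ | $\kappa\ell\Delta\sigma^2/\varepsilon^4$ | $\mathbb EP_1\le C\kappa\varepsilon^2/\ell+\Delta\le C\Delta$ |
| $1$ | $\varepsilon/\sqrt\kappa$ | $C\Delta$ | $\kappa^2\ell\Delta\sigma^2/\varepsilon^4$ | $\mathbb EQ_1\le C\varepsilon^2/\kappa$ |
| $0$ | $\varepsilon/\kappa$ | $C\varepsilon^2/\ell$ | $\kappa^4\sigma^2/\varepsilon^2$ | $\mathbb EQ_0\le C\varepsilon^2/\kappa^2$ |

The middle cost dominates because $\kappa^2\varepsilon^2\le\ell\Delta$. After the second phase, (11) gives $\mathbb E\|\nabla\Phi(z)\|^2\le C\varepsilon^2$. The third phase leaves $z$ fixed. Finally, $\nabla_xf=X+Z$, so (F3) and (11) yield
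$$\|\nabla g(x)\|\le\|\nabla\Phi(z)\|+C\kappa\sqrt{Q_0}.$$
Squaring and taking expectations proves the lemma. ∎

### B.8. Lemma 4.8

**Proof** Among five vectors, select the one that is the center of the smallest ball containing at least three of them. Break ties by index. This rule commutes with translations.

Suppose three of the vectors have norm at most $t$. Then the selected ball has radius at most $2t$ and contains one of those three. Its center therefore has norm at most $3t$.

Applied to five answers at one point, the rule returns $\nabla f+\zeta$, where the law of $\zeta$ does not depend on the point. The joint noise has first moment at most $2\sigma$, so
$$\mathbb P(\|\zeta\|>3t)\le10(2\sigma/t)^3.$$
Hence $\mathbb E\|\zeta\|^2\le C\sigma^2$.

Subtracting a sixth answer at the same point gives an observable vector with mean $\mathbb E\zeta$ and $L^p$ norm at most $C\sigma$. For independent centered vectors $U_i$, symmetrization gives
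$$\mathbb E\Big\|\sum_iU_i\Big\|^p\le2^p\,\mathbb E\Big(\sum_i\|U_i\|^2\Big)^{p/2}\le2^p\sum_i\mathbb E\|U_i\|^p.$$
So the average $\hat\zeta$ of $n$ such observations is within $C\sigma n^{-1/q}$ of $\mathbb E\zeta$ in $L^p$.

Take $n=\lceil(C\sigma/b)^q\rceil$. By Markov's inequality, $\|\hat\zeta-\mathbb E\zeta\|\le b$ with probability at least $3/4$. On this event, subtracting $\hat\zeta$ from each later selected answer gives errors that satisfy (2). ∎

### B.9. Lemma 4.9

**Proof** Let $\pi=(2b/\sigma)^q\le1/2$. Take $\xi^x=0$ and $\xi^y=bu(1-I/\pi)$, where $I$ is Bernoulli with mean $\pi$. This law is centered, and
$$\mathbb E\|\xi^y\|^p\le2b^p\pi^{1-p}\le\sigma^p.$$
When $I=0$, the answer is exactly $\nabla f_0$. This happens in all $N$ queries with probability at least $e^{-2\pi N}$.

Draw $u$ uniformly. Conditioned on that event, the queries are independent of $u$. By (F1), in large dimension they all avoid $u$ with probability at least $1/2$. Success with probability $1-\delta$ thus requires $\frac12e^{-2\pi N}\le\delta$. Since $\delta\le1/4$, this gives $N\ge\Gamma_\delta/(4\pi)$. ∎

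### B.10. Theorem 4.10

**Proof** **Upper bounds.** Apply Lemma 4.7 with accuracy $c\varepsilon$. Under Assumptions 3.4 and 3.5, use the answers directly. Under Assumption 3.6, first apply Lemma 4.8 with $b=c\varepsilon/\kappa$.

By Markov's inequality, the output is $\varepsilon$-stationary with probability at least $1/2$, conditionally on any earlier runs. Repeat the whole procedure $\lceil\log_2(1/\delta)\rceil$ times, and query each output.

**Lower bounds.** All three noise models contain Gaussian noise, so Theorem 4.5 gives $cN_{\rm G}$. For the other term, take
$$f_u(x,y)=\tfrac\ell2\langle x,y\rangle-\tfrac\mu2\|y\|^2-b\langle u,y\rangle,\qquad b=4\varepsilon/\kappa.$$
For $\kappa\ge2$, this is an $\ell$-smooth NC-PL game with total initial gap $b^2/\mu\le\Delta$. We have $\nabla g(x)=\frac\kappa2(\frac\ell2x-bu)$. By (1), its norm is at least $\sqrt3\,\varepsilon$ whenever $x$ avoids $u$. Lemma 4.9 gives $c_pN_{\rm tail}\Gamma_\delta$. The larger of the two lower bounds is at least half their sum. ∎

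## Appendix C. Proofs for Nonconvex–Concave Games

### C.1. Theorem 5.1

**Proof** Use basic locks in (8) with $a'=D/(2\sqrt{8M})$. The assumption on $\varepsilon$ ensures $a'\ge a$. Let $\mathcal Y$ be the ball of radius $D/2$ about the origin.

By Lemma 4.4(a), $f(x,\cdot)$ is concave and its unconstrained maximizer lies in $\mathcal Y$. Restricting to $\mathcal Y$ therefore leaves $g$ unchanged. Also $\|\nabla_xf\|\le C\varepsilon\sqrt T\le C\sqrt{\ell\Delta}$.

Since $g$ is $\ell$-smooth and $\nabla g(x^*)=\nabla\Phi(x)$ at the proximal point $x^*$ of $x$,
$$\|\nabla g(x)\|\le\|\nabla\Phi(x)\|+\ell\|x-x^*\|=\tfrac32\|\nabla\Phi(x)\|.\tag{12}$$
So a point with $\|\nabla g\|\ge2\varepsilon$ is not $\varepsilon$-stationary. Apply (9) with $S=1$ and $a'/a\ge c\ell D/\varepsilon$. ∎

### C.2. Lemma 5.2

**Proof** Fix a center $z$, and write $w=(x,y)$. Let $w^*=(x^*,y^*)$ be a saddle point of $\hat f=f+\ell\|x-z\|^2$, so that $x^*$ is the proximal point of $z$. The operator $\mathcal T=(\nabla_x\hat f,-\nabla_y\hat f)$ is $3\ell$-Lipschitz, and
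$$\langle\mathcal T(w),w-w^*\rangle\ge\ell\|x-x^*\|^2$$
for all feasible $w$.

Starting from $(z,0)$, run $n$ stochastic extragradient steps (Juditsky et al., 2011):
$$\bar w=\Pi(w-\eta U),\qquad w^+=\Pi(w-\eta\bar U).$$
Here $\Pi$ projects onto $\mathbb R^{d_x}\times\mathcal Y$, and $U,\bar U$ are fresh estimates of $\mathcal T(w),\mathcal T(\bar w)$. Adding the two projection inequalities and applying Young's inequality gives
$$2\eta\langle\bar U,\bar w-w^*\rangle\le\|w-w^*\|^2-\|w^+-w^*\|^2+\eta^2\|U-\bar U\|^2-\|\bar w-w\|^2.$$
For $\eta\le1/(5\ell)$, the last two terms together have expectation at most $8\eta^2V$. The bias changes the expected inner product by at most
$$b\|\bar w-w^*\|\le\tfrac\ell2\|\bar x-x^*\|^2+\frac{b^2}{2\ell}+bD.$$
Let $z^+$ be the average of the points $\bar x$. Telescoping and Jensen's inequality give
$$\ell\,\mathbb E\|z^+-x^*\|^2\le\frac{\|z-x^*\|^2+D^2}{\eta n}+8\eta V+\frac{b^2}\ell+2bD.$$
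Choose $\eta=\varepsilon^2/(5\ell V)$ and $n=\lceil2\ell D^2/(\eta\varepsilon^2)\rceil$. Since $\varepsilon\le\ell D$, we have $\eta n\ge2/\ell$ and $b\le\varepsilon$. The right-hand side is then at most $\frac\ell2\|z-x^*\|^2+C\varepsilon^2/\ell$.

Using $\Phi(z^+)\le g(x^*)+\ell\|z^+-x^*\|^2$, we obtain
$$\mathbb E\Phi(z^+)\le\Phi(z)-\frac1{8\ell}\|\nabla\Phi(z)\|^2+\frac{C\varepsilon^2}\ell.$$
Start at $z=0$, perform $\lceil\ell\Delta/\varepsilon^2\rceil$ such stages, and return a uniformly random center. It satisfies $\mathbb E\|\nabla\Phi\|^2\le C\varepsilon^2$. Each stage uses $2n\le C\ell^2D^2\sigma^2\varepsilon^{-4}$ estimates. ∎

### C.3. Theorem 5.3

**Proof** The upper bounds follow as in Appendix B.10, using Lemma 5.2 and $b=c\varepsilon^2/(\ell D)$. Theorem 5.1 gives the lower bound $cN_{\rm G}$.

For the remaining term, let $\varrho(z)=\chi(\|z\|/R)z$. On $\|w\|\le R+1$, define
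$$F_u(z,w)=h(z)+\langle\varrho(z)-u,w\rangle-\tfrac12\|w\|^2,$$
where
$$h(z)=\tfrac12\|z\|^2-\tfrac12(\|z\|-R)_+^2-\tfrac12\|\varrho(z)\|^2+R-R\chi(\|z\|/R).$$
This function is $C$-smooth and concave in $w$. Its maximizer is $w=\varrho(z)-u$, and
$$\max_wF_u(z,w)=E_u(z)-\tfrac12(\|z\|-R)_+^2\ge0.$$
Both initial gaps equal $1/2$. If $z$ avoids $u$ and $\|z\|\le R$, the gradient of this maximum has norm at least $\sqrt3/4$ by (1). If $\|z\|>R$, it has norm $R$.

Scale $F_u$ as in (8), with $a'=D/(2R+2)\ge a$. The result is an NC-C game satisfying Assumption 3.1. By (12), no point that avoids $u$ is $\varepsilon$-stationary. The secret enters only through $-b\langle u,y\rangle$, with
$$b=\frac{\ell a^2}{C_0a'}\le\frac{C\varepsilon^2}{\ell D}\le\frac\sigma4.$$
Lemma 4.9 gives $c_pN_{\rm tail}\Gamma_\delta$, which completes the proof. ∎
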